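# Multi-robot estimation and coverage of time-varying Gaussian fields: a sharp 4/3 bound for maximum-variance sampling at small posterior variance

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of robots must cover a planar region while learning a changing sensory field from noisy samples. In the strategy of Todescato et al. (2017), each robot either holds its centroid or makes an excursion to the point of largest posterior variance in its region. We prove that this rule is nearly optimal for the worst-case variance, for every Gaussian space–time field with known covariance and for robots without motion constraints.

The rule is compared with any schedule that uses the same regions, excursion times and centroid measurements, and whose worst-case variances in the explored regions add up, at each step, to at most a fraction $\delta<1$ of the noise variance. Summed over the excursions, the variance of the rule is at most $c(\delta)$ times that of the schedule, plus a start-up constant. Here $c(\delta)\to4/3$ as $\delta\to0$, and $c(\delta)\le3/(1-\delta)$. No deterministic myopic rule beats $4/3$. For $\delta\ge1$, no deterministic rule that ignores future covariances has a finite factor.

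For a threshold version of the rule, the same constant governs the trade-off between accuracy and number of excursions. For slowly varying separable fields, Matérn in time and smooth enough in space, we find the exact asymptotic measurement rate needed to maintain a small variance, and the threshold rule attains it.

## 1. Introduction

Mobile sensors are often asked to do two jobs at once. Think of a few boats guarding a lagoon against algal blooms. To react quickly, each boat should wait near the centre of its sector, weighted by the concentration of nutrients. That concentration is unknown and drifts with the weather, so a boat must sometimes leave its post to measure it. Since the map keeps ageing, these excursions never end. One would like to make few of them and to aim them well.

Coverage of a known field is handled by Lloyd descent (Cortés et al., 2004) or by gossip (Bullo et al., 2012). For an unknown Gaussian field, Todescato et al. (2017), building on Carron et al. (2015), send each robot to the most uncertain point of its region with a probability that grows with the uncertainty. They study consistency for a static field and leave dynamic scenarios open. Wei et al. (2021, 2026) obtain sublinear coverage regret for static fields, bounding the variance through the information gain of Srinivas et al. (2012). These results do not say how much better another choice of measurements could have been.

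Such a comparison is classical for static models with finitely many parameters, where maximum-variance sampling is asymptotically optimal (Kiefer & Wolfowitz, 1960; Wynn, 1970). For static Gaussian fields there are offline planners with variance guarantees (Suryan & Tokekar, 2020; Jakkala et al., 2026).

The dynamic problem belongs to sensor scheduling, where variance objectives are generally not submodular (Jawaid & Smith, 2015). Design-time sensor selection even admits no efficient constant-factor approximation unless P = NP (Ye et al., 2021). Guarantees for greedy methods concern entropy (Tzoumas et al., 2017) or have system-dependent factors (Chamon et al., 2021). Le Ny et al. (2011) approach the optimum for independent time-invariant systems by convex programming and fast switching. Trimpe and D'Andrea (2014) study the periodic behaviour of variance-based triggering. We know of no published bound on the competitive ratio of maximum-variance sampling that is free of both the kernel and the dynamics.

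Our contribution has two parts. The first is such a bound, with a sharp limiting constant. Consider one robot that always explores, with noise variance $\sigma^2$. Let $M_k$ be its worst-case variance at step $k$, and $M_k'$ that of any other schedule. If $M'_k\le\delta\sigma^2$ for all $k$, with $\delta<1$, then for every Gaussian field and every horizon $T$,

$$\sum_{k\le T}M_k\le c(\delta)\sum_{k\le T}M_k',\qquad c(\delta)=\frac{4(1+\delta)(1+2\delta)}{(1-\delta)(3+5\delta)}.\tag{1}$$

Note that $c(0)=4/3$ and $c(\delta)\le3/(1-\delta)$. The field need not be stationary, Markov, separable or finite-dimensional. We extend (1) to teams with moving regions and to the decision of when to explore. We also show that the constant $4/3$, the condition $\delta<1$ and the sum over time are all needed.

The second part is an exact result. For slowly varying separable fields that are Matérn in time and satisfy a spatial trace condition, the factor $4/3$ improves asymptotically to $1$ for a threshold rule. This is a dynamic, nonparametric counterpart of the theorems of Kiefer–Wolfowitz and Wynn.

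Section 2 gives the preliminaries and the inequality behind (1), and Section 3 states the problem. Sections 4 and 5 treat the client–server architecture, and Section 6 the peer-to-peer one. Section 7 presents worst-case examples, and Section 8 concludes. Proofs are collected in the Appendix.

## 2. Preliminaries

### 2.1. Voronoi partitions and coverage

Let $\mathcal X\subset\mathbb R^2$ be a compact convex polygon. For a partition $P=(P_1,\dots,P_N)$, positions $x_1,\dots,x_N$ and a sensory function $\mu$, the coverage cost is

$$H(P,x,\mu)=\sum_{i=1}^N\int_{P_i}\|z-x_i\|^2\mu(z)\,dz .$$

For positive $\mu$, the best positions are the centroids of the regions, and the best partition for given positions is the Voronoi partition. A Lloyd step performs these two updates in turn.

### 2.2. Nonparametric estimation

Let $\mu_k(x)$, for $k\ge1$ and $x\in\mathcal X$, be a Gaussian field with known mean and covariance. The covariance is continuous in space and otherwise arbitrary. A measurement at $x$ at step $k$ returns $\mu_k(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

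A *schedule* $D=(D_k)_{k\ge1}$ is a sequence of finite multisets of locations, and $C+D$ denotes the superposition of two schedules. The posterior variance of $\mu_k(x)$, given the measurements of $D$ before step $k$, is

$$V_k^D(x)=\operatorname{Var}\mu_k(x)-\mathbf k^\top(\bar K+\sigma^2I)^{-1}\mathbf k .$$

Here $\bar K$ is the covariance matrix of the measured field values, and $\mathbf k$ is their covariance with $\mu_k(x)$. The formula remains valid when the locations depend on earlier data. It involves only the locations, and it decreases when measurements are added.

The next result compares any two schedules. We write $\sum_Df$ for $\sum_{k=k_0}^T\sum_{x\in D_k}f_k(x)$.

**Proposition 1 (Comparison inequality).** *Let $C,D,D'$ be schedules, and put $V=V^{C+D}$ and $V'=V^{C+D'}$. Let $\delta>0$ and $\beta=\delta/(1+\delta)$. If $\sum_{x\in D_k}V'_k(x)\le\delta\sigma^2$ for $k_0\le k\le T$, then*

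$$(1-\beta)\sum_DV\le\sum_DV'+\Big(\frac14+\beta^2\Big)\sum_{D'}V+\beta\sum_{D'}V'+B.\tag{2}$$

*The start-up constant $B\ge0$ does not depend on $T$ or on the schedules from step $k_0$ on. It vanishes if $D$ and $D'$ agree before $k_0$.*

For small $\delta$, inequality (2) reads $\sum_DV\lesssim\sum_DV'+\frac14\sum_{D'}V$. If $D$ samples where $V$ is largest, the last term can be absorbed on the left, which gives $4/3$. The same absorption gives the price of anarchy $4/3$ in selfish routing (Roughgarden & Tardos, 2002; Correa et al., 2008).

## 3. Problem formulation

There are $N$ robots. As in Todescato et al. (2017), each can reach any target in one step and takes one measurement there. A robot makes an *excursion* when it is sent to explore instead of to its centroid. Let $\hat\mu_k$ and $V_k$ be the posterior mean and variance of $\mu_k$ before step $k$, and let $M_k=\max_{\mathcal X}V_k$.

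We evaluate a strategy by its worst-case variance and its number of excursions. These quantities control the two losses caused by learning:

- For any partition and positions chosen from the data, the conditional mean of $|H(P,x,\mu_k)-H(P,x,\hat\mu_k)|$ is at most $\operatorname{diam}(\mathcal X)^2\operatorname{area}(\mathcal X)\sqrt{M_k}$.
- Only robots on an excursion raise the estimated cost above its value at the centroids.

We do not address which local minimum of $H$ the Lloyd steps approach.

## 4. Server-based algorithm

The following is the server-based (SB) algorithm of Todescato et al. (2017), run with the space–time covariance. Its design parameter is a function $F:[0,\infty)\to[0,1]$.

> **Algorithm 1 (SB), step $k$**
> 1. The server computes $\hat\mu_k$ and $V_k$.
> 2. It updates the regions $P_{i,k}$ and the centroids $\hat c_{i,k}$ by a Lloyd step.
> 3. It sets $M_{i,k}=\max_{P_{i,k}}V_k$ and selects robot $i$ with probability $F(M_{i,k})$.
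> 4. Each selected robot goes to a maximizer of $V_k$ in its region. The others go to their centroids.
> 5. All robots measure and report.

Let $E_k$ be the set of selected robots, $D_k$ their targets, and $C_k$ the centroids measured by the others. Thus $V=V^{C+D}$. All the upper bounds below also hold if centroid measurements are discarded, in which case $C$ is empty.

The proofs use only that the regions are nonempty compact sets, and that they cover $\mathcal X$ when $M_k$ is involved. Line 2 may therefore be replaced by any other update, for instance one that clips negative values of $\hat\mu_k$.

**Definition 2 (Benchmark).** Given a run of the algorithm, a *benchmark* is a schedule $D'$ to which each robot $i$ contributes, at each step $k$, at most one point, lying in $P_{i,k}$. It may be chosen with hindsight, and it receives the centroid measurements of the run for free. We write $V'=V^{C+D'}$ and $M'_{i,k}=\max_{P_{i,k}}V'_k$.

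The first result concerns where to explore.

**Proposition 3 (Choice of the targets).** *Consider any field, any $F$ and any run. Let $D'$ be a benchmark to which only the robots in $E_k$ contribute at step $k$. Suppose that $\sum_{i\in E_k}M'_{i,k}\le\delta\sigma^2$ for $k_0\le k\le T$, where $0<\delta<1$. Then*

$$\sum_{k=k_0}^T\sum_{i\in E_k}M_{i,k}\le c(\delta)\Big(\sum_{k=k_0}^T\sum_{i\in E_k}M'_{i,k}+B\Big).\tag{3}$$

The smallness condition concerns only the benchmark. It asks that a map more accurate than a single measurement be achievable. With $F\equiv1$ and all regions equal to $\mathcal X$, every schedule of $N$ measurements per step is a benchmark. We then obtain (1) against all such schedules with $NM'_k\le\delta\sigma^2$.

The second result lets the benchmark also choose when to explore.

**Proposition 4 (Number of excursions).** *Let $F(M)=0$ for $M\le\theta$ and $F(M)=1$ for $M>\theta'$, where $0<\theta\le\theta'$. Consider any field, any run, and any benchmark with $M'_{i,k}\le m$ for all $i$ and $k_0\le k\le T$. Suppose that $Nm\le\delta\sigma^2$, $0<\delta<1$ and $\theta\ge c(\delta)m$. If $n$ and $n'$ count the points of $D$ and $D'$ in these steps, then*

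$$n+\frac1{(c(\delta)-1)\theta}\sum_{k=k_0}^T\sum_{i=1}^N(M_{i,k}-\theta')_+\le\frac{\theta'}{\theta}\,n'+\frac{4B}{\theta}.\tag{4}$$

For example, suppose that some benchmark maintains level $m$ with $r'$ excursions per step in the long run, and take $\theta=\theta'=c(\delta)m$. The algorithm then makes at most $r'$ excursions per step. The long-run average of $M_k$ is at most $c(\delta)m\,[1+(c(\delta)-1)r']$, which approaches $4m/3$ when $\delta$ and $r'$ are small.

For stationary fields and fixed regions, no threshold shape is needed. Put

$$r_{i,T}=\frac1T\sum_{k\le T}\mathbb EF(M_{i,k}),\qquad\bar M_{i,T}=\frac1T\sum_{k\le T}\mathbb EM_{i,k}.$$

**Proposition 5 (Arbitrary transition function).** *Let the field be stationary in time, the regions $P_i$ fixed, and $F$ nondecreasing. Let $D'$ be a superposition of $N$ deterministic schedules, the $i$th lying in $P_i$ and having upper long-run rate $r_i'\le\liminf_Tr_{i,T}$. Suppose that $V_k^{D'}\le m_i$ on $P_i$ for all large $k$, where $\sum_im_i\le\delta\sigma^2$ and $0<\delta<1$. Then*

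$$\limsup_{T\to\infty}\sum_{i=1}^Nr_{i,T}\big(\bar M_{i,T}-c(\delta)m_i\big)\le0 .$$

In this setting, $F$ selects an exploration rate, and the algorithm uses that rate nearly as well as any such schedule.

## 5. Server-based algorithm for slowly varying fields

We now consider separable covariances, as in Todescato et al. (2020):

$$\operatorname{Cov}(\mu_k(x),\mu_l(x'))=K(x,x')\,h(\varepsilon(k-l)).$$

Here $K$ is a continuous kernel with $K(x,x)>0$, and $h$ is a Matérn correlation:

$$h(t)=\frac1{2\pi}\int_{\mathbb R}e^{i\omega t}s(\omega)\,d\omega,\qquad s(\omega)=b\,(1+\omega^2)^{-1/(2p)},\qquad0<p<1.$$

The constant $b$ makes $h(0)=1$.

For a probability $\pi$ with finitely many atoms $x_a$, let $K_\pi=[\sqrt{\pi_a\pi_{a'}}\,K(x_a,x_{a'})]$. For a compact set $P\subseteq\mathcal X$, let $\Gamma(P)$ be the supremum of $\operatorname{tr}(K_\pi^{\,p})$ over such probabilities on $P$. Define

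$$r^*=\sigma^2\varepsilon\left(\frac{b^p\,\Gamma(\mathcal X)}{\theta\sin(\pi p)}\right)^{1/(1-p)}.\tag{5}$$

If $K(x,x')=\sum_j\phi_j(x)\phi_j(x')$, then $\Gamma(\mathcal X)\le\sum_j\sup|\phi_j|^{2p}$, because $\operatorname{tr}Q^p\le\sum_jQ_{jj}^p$ for $Q\succeq0$. Taylor expansion thus shows that $\Gamma(\mathcal X)$ is finite for the Gaussian kernel.

**Proposition 6 (Exact rate).** *Assume $\Gamma(\mathcal X)<\infty$. Fix $K,p,\sigma,N$, and let $\varepsilon,\theta$ vary so that $\theta\to0$ and $r^*\to0$.*

*(i) In every run with $F(M)=\mathbf 1\{M>\theta\}$, the number $n_T$ of excursions up to step $T$ and the variances satisfy*

$$\limsup_{T\to\infty}\frac{n_T}T\le(1+o(1))\,r^*,\qquad\limsup_{T\to\infty}\frac1T\sum_{k\le T}M_k\le(1+o(1))\,\theta .$$

*(ii) Let a schedule $D'$ and a horizon $T$, both depending on $\varepsilon,\theta$, satisfy $\frac1T\sum_{k\le T}\max_{\mathcal X}V_k^{D'}\le(1+o(1))\theta$. Then $D'$ contains at least $(1-o(1))\,r^*T$ measurements up to step $T$.*

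Part (ii) charges every measurement. Hence the algorithm that discards centroid measurements is asymptotically optimal among all schedules, and the one that keeps them obeys the same upper bounds. For $h(t)=e^{-|t|}$ we have $p=1/2$ and $r^*=2\sigma^2\varepsilon\,\Gamma(\mathcal X)^2/\theta^2$. The algorithm reaches this rate without solving the design problem that defines $\Gamma$.

## 6. Distributed gossip algorithm

In the distributed gossip (DG) algorithm of Todescato et al. (2017), each robot executes lines 1, 3 and 4 of Algorithm 1 using only its own measurements. Regions change through pairwise exchanges and may become non-convex.

**Proposition 7 (Peer-to-peer guarantees).**

*(i) For every sequence of exchanges that leaves the regions nonempty and compact, each robot satisfies Propositions 3 and 4 with $N=1$. Variances and benchmarks refer to that robot's own measurements.*

*(ii) In the setting of Proposition 6, fix the partition and put*

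$$\chi=\sum_{i=1}^N\big(\Gamma(P_i)/\Gamma(\mathcal X)\big)^{1/(1-p)}.$$

*Require each robot to keep the time-averaged worst-case variance in its region below $(1+o(1))\theta$, using its own measurements there. The least total measurement rate is $(1+o(1))\chi r^*$, and the threshold rule that discards centroid measurements attains it. Moreover, $1\le\chi\le N$.*

Thus $\chi$ is the exact price of not sharing measurements in this regime. It equals $N$ for a spatially constant field.

## 7. Worst-case examples

Consider one robot that measures at every step. We use two classes of deterministic rules:

- A rule is *myopic* if its target at step $k$ depends only on the spatial posterior covariances of $\mu_j$ just before step $j$, for $j\le k$.
- A rule is *causal* if its target at step $k$ depends only on the joint prior covariance of $\mu_1,\dots,\mu_k$.

Myopic rules are causal. They include maximum-variance sampling and greedy reduction of the current integrated variance, with deterministic tie-breaking.

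**Proposition 8 (Sharpness).** *Let $\delta>0$.*

*(i) For every myopic rule there are a field and a schedule of one measurement per step, with $M'_k\le\delta\sigma^2$ for all $k$, such that*

$$\liminf_{T\to\infty}\frac{\sum_{k\le T}M_k}{\sum_{k\le T}M_k'}\ge\frac{4+2\delta}{3+\delta}>\frac43 .$$

*(ii) For every causal rule and every $L\ge1$ there are a field and a schedule of one measurement per step, with $M'_k=\delta\sigma^2$ for $k\le T=2^L-1$, such that*

$$\frac{\sum_{k\le T}M_k}{\sum_{k\le T}M_k'}\ge\frac12\sum_{j=0}^{L-1}\Big(\frac{1+\delta}2\Big)^j,\qquad\frac{M_T}{M'_T}=(1+\delta)^{L-1}.$$

By (1) and part (i), maximum-variance sampling is minimax optimal among myopic rules as $\delta\to0$. As $L\to\infty$, the first bound in (ii) tends to $1/(1-\delta)$ for $\delta<1$. The rule is therefore within a factor $3$ of the best causal ratio at every such $\delta$. The same bound diverges for $\delta\ge1$. The last identity excludes a step-by-step guarantee for any $\delta$.

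## 8. Conclusions

Whenever a sufficiently accurate map is achievable, sending robots to the most uncertain point loses little in time-averaged worst-case variance, whatever the Gaussian dynamics. The limiting loss is exactly $4/3$ in the worst case, and it disappears for the slowly varying fields of Section 5. The analysis assumes a known covariance and unconstrained moves. Travel costs, and the best ratio for causal rules with memory, remain open.

## Appendix

Means play no role, and dividing the field by $\sigma$ lets us take $\sigma=1$. Put $\kappa=\frac14+\beta^2$ and $\gamma=1-\beta-\kappa$. For $\delta<1$ we have $\gamma>0$ and $c(\delta)=(1+\beta)/\gamma$.

### A.1. Proof of Proposition 1

Only finitely many field values are measured up to step $T$. Write each as $\varphi^\top\xi$, where $\xi$ is one standard Gaussian vector. After measurements with vectors $\varphi_j$, the posterior covariance of $\xi$ is $(I+\sum_j\varphi_j\varphi_j^\top)^{-1}$. Let $R$ and $R'$ denote this matrix for $C+D$ and $C+D'$. Define

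$$\Phi(R,R')=\operatorname{tr}(R^{-1}R'-I)-\log\det(R^{-1}R')\ge0,\qquad U=\Phi(R,R')+\beta\,\Phi(R',R).$$

The function $\Phi$ is twice a Gaussian relative entropy. Divergences are familiar as potentials in online learning (Azoury & Warmuth, 2001).

Suppose that measurements, whose vectors are the columns of $G$, are added to $R$. Put $A=G^\top RG$ and $A'=G^\top R'G$, and let $a_j$ be the eigenvalues of $A$. The determinant and inversion lemmas give

$$\Delta\Phi(R,R')=\operatorname{tr}A'-\log\det(I+A),\tag{A.1}$$

$$\Delta\Phi(R',R)=\log\det(I+A)-\operatorname{tr}\big[(I+A)^{-1}G^\top RR'^{-1}RG\big].$$

If $A'\preceq dI$, then $R'^{-1}\succeq GG^\top/d$, so $G^\top RR'^{-1}RG\succeq A^2/d$. Hence

$$\Delta\Phi(R',R)\le\sum_j\Big[\log(1+a_j)-\frac{a_j^2}{d(1+a_j)}\Big].\tag{A.2}$$

Now exchange the roles of $R$ and $R'$. Adding to $R'$ one measurement $\varphi\ne0$, with $v=\varphi^\top R\varphi$ and $w=\varphi^\top R'\varphi$, gives

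$$\Delta\Phi(R',R)=v-\log(1+w),\qquad\Delta\Phi(R,R')\le\log(1+w)-\frac{w^2}{v(1+w)}.\tag{A.3}$$

Measurements with $\varphi=0$ change nothing. We process step $k$ in three stages.

*Stage 1: add all of $D_k$ to $R$.* Here $\operatorname{tr}A=\sum_{D_k}V_k$ and $\operatorname{tr}A'=\sum_{D_k}V'_k\le\delta$. Apply (A.1) and (A.2) with $d=\delta$. Since $\beta/\delta=1-\beta$ and $\log(1+a)\ge a/(1+a)$,

$$\Delta U\le\operatorname{tr}A'-(1-\beta)\sum_j\Big[\log(1+a_j)+\frac{a_j^2}{1+a_j}\Big]\le\operatorname{tr}A'-(1-\beta)\operatorname{tr}A .$$

*Stage 2: add the points $x$ of $D'_k$ to $R'$, one at a time.* Here $v\le V_k(x)$ and $w\le V'_k(x)$. Put $t=w/\sqrt{1+w}$, so that $\log(1+w)\le t\le w$. By (A.3) and the inequality $(1-2\beta)t-t^2/v\le(1-2\beta)^2v/4$,

$$\Delta U\le(1-\beta)t-\frac{t^2}v+\beta v\le\beta t+\kappa v\le\beta V_k'(x)+\kappa V_k(x).$$

*Stage 3: add each point of $C_k$ to both matrices.* Add it first to $R'$ and then to $R$. By (A.3), (A.1) and $\log y\le y-1$,

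$$\Delta\Phi(R,R')\le\log\frac{1+w}{1+v}-\frac{w^2}{v(1+w)}+\frac w{1+w}\le-\frac{(w-v)^2}{v(1+v)(1+w)}\le0 .$$

By symmetry $\Phi(R',R)$ does not increase either.

Summing over $k$ and using $U\ge0$ gives (2), with $B$ equal to $U$ at the start of step $k_0$. At that time, $R$ and $R'$ both act as the identity on the orthogonal complement of the vectors already used. So $B$ is determined by $\beta$ and the earlier measurements, and it is zero if $R=R'$. ∎

### A.2. Proof of Propositions 3 and 4

For Proposition 3, let $S$ and $S'$ be the double sums on the left and right of (3). Then $\sum_DV=S$ and $\sum_{D'}V\le S$, while $\sum_DV'$ and $\sum_{D'}V'$ are at most $S'$. Proposition 1 gives $\gamma S\le(1+\beta)S'+B$, which implies (3).

For Proposition 4, let $O$ be the double sum in (4). Every excursion has $M_{i,k}>\theta$, and $M_{i,k}>\theta'$ forces an excursion. Hence $\sum_DV\ge n\theta+O$. Each robot contributes at most one point per step to $D'$, so $\sum_{D'}V\le n'\theta'+O$. Proposition 1 gives

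$$\big((1-\beta)\theta-m\big)n+\gamma O\le(\kappa\theta'+\beta m)n'+B .$$

Put $\rho=\kappa\theta+\beta m\ge\theta/4$ and $c=c(\delta)$. Since $\gamma\theta\ge(1+\beta)m$, the coefficient of $n$ is at least $\rho$. The coefficient of $n'$ is at most $\rho\theta'/\theta$. Finally,

$$\frac\rho\gamma\le\theta\,\frac{\kappa c+\beta}{1+\beta}=\theta\,\frac{(1-\beta)c-1}{1+\beta}\le(c-1)\theta .$$

Dividing by $\rho$ proves (4). ∎

### A.3. Proof of Proposition 5

Let the bounds on $V_k^{D'}$ hold for $k\ge k_0$. Fix $\tau>0$. Choose $\ell$ so large that, for each $i$, the first $k_0+\ell$ steps of the $i$th schedule contain at most $(r'_i+\tau)\ell$ points.

For $0\le j<\ell$, let $D^j$ superpose copies of the first $k_0+\ell$ steps of $D'$, delayed by $j,j+\ell,j+2\ell,\dots$ By stationarity, $V_k^{C+D^j}\le m_i$ on $P_i$ for all $k\ge k_0+\ell$. Each nonnegative delay occurs for exactly one $j$. Thus, averaged over $j$, the $i$th schedule contributes at most $r'_i+\tau$ points to any given step.

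Apply Proposition 1 to $C,D,D^j$ from step $k_0+\ell$. Average over $j$, take expectations, and divide by $T$. Prior variances are uniformly bounded, so the initial steps and $B$ contribute $O(1/T)$. Since $F$ is nondecreasing, Chebyshev's association inequality gives

$$\frac1T\sum_{k\le T}\mathbb E[F(M_{i,k})M_{i,k}]\ge r_{i,T}\bar M_{i,T}.$$

Therefore

$$(1-\beta)\sum_ir_{i,T}\bar M_{i,T}\le\sum_ir_{i,T}m_i+\sum_i(r_i'+\tau)(\kappa\bar M_{i,T}+\beta m_i)+O(1/T).$$

For large $T$ we have $r_i'\le r_{i,T}+\tau$. Rearrange, let $T\to\infty$, and then let $\tau\to0$. ∎

### A.4. Proof of Proposition 6

Write $\lambda=\max_xK(x,x)$, $\Gamma=\Gamma(\mathcal X)$ and $c_p=b^p/\sin(\pi p)$. Then (5) reads

$$c_p\Gamma\varepsilon^{1-p}=\theta\,(r^*)^{1-p}.\tag{A.4}$$

The sequence $h(\varepsilon k)$ has the bounded spectral density $s_\varepsilon(\omega)=\varepsilon^{-1}\sum_{j\in\mathbb Z}s((\omega+2\pi j)/\varepsilon)$. Put

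$$J(a)=\frac1{2\pi}\int_{-\pi}^\pi\log(1+a\,s_\varepsilon(\omega))\,d\omega .$$

We use two classical facts (Grenander & Szegő, 1958).

- *Szegő's limit theorem.* If $H_\ell=[h(\varepsilon(k-l))]_{k,l\le\ell}$, then $J_\ell(a):=\ell^{-1}\log\det(I+aH_\ell)\to J(a)$.
- *The Kolmogorov–Szegő formula.* Let $\zeta_k$ be Gaussian with covariance $h(\varepsilon k)$. Let $g(a)$ be the variance of $\zeta_0$ given measurements of all $\zeta_k$, $k<0$, with noise variance $1/a$. Then $1+ag(a)=e^{J(a)}$.

In particular $g(a)\ge J(a)/a$, and $g$ is nonincreasing by its definition.

Use the subadditivity of $y\mapsto\log(1+y)$, the bound $s(\omega)\le b|\omega|^{-1/p}$, and the identity $\int_0^\infty\log(1+\omega^{-1/p})\,d\omega=\pi/\sin(\pi p)$. They give

$$J(a)\le c_p\,\varepsilon^{1-p}a^p\qquad(a\ge0).\tag{A.5}$$

Conversely, keep only the term $j=0$ of $s_\varepsilon$, and substitute $\omega=\varepsilon(a/\varepsilon)^py$. If $a\to0$ and $a/\varepsilon\to\infty$, the range of $y$ exhausts $\mathbb R$ and the integrand tends to $\log(1+b|y|^{-1/p})$. In this limit, Fatou's lemma gives

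$$g(a)\ge(1-o(1))\,c_p\,(a/\varepsilon)^{p-1}.\tag{A.6}$$

**Part (i).** Let $\mathcal L=\log\det(I+\bar K)$, where $\bar K$ is the prior covariance of the $n=n_T$ field values measured on excursions. Use the chain rule for determinants, the inequality $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, and $V^D\ge V$. They give

$$\mathcal L\ge\sum_{k\le T}\log\Big(1+\sum_{i\in E_k}M_{i,k}\Big).$$

Since $\theta<M_{i,k}\le\lambda$ for $i\in E_k$, it follows that

$$n\theta\le(1+N\theta)\mathcal L,\qquad\sum_{k\le T}\sum_{i\in E_k}M_{i,k}\le(1+N\lambda)\mathcal L.\tag{A.7}$$

We next bound $\mathcal L$ from above. On the finitely many visited locations, write $K(x,x')=\phi(x)^\top\phi(x')$. Put $S_k=\sum_{x\in D_k}\phi(x)\phi(x)^\top$ for $1\le k\le T$, and $S_k=0$ otherwise. The log-determinant of the measurements in a window of $\ell$ steps is

$$f(S_j,\dots,S_{j+\ell-1})=\log\det\Big(I+(H_\ell^{1/2}\otimes I)\operatorname{diag}(S_j,\dots,S_{j+\ell-1})(H_\ell^{1/2}\otimes I)\Big),$$

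which is a concave function. By Fischer's inequality, $\mathcal L$ is at most the sum of $f$ over any tiling of the time axis by such windows. Sum over the $\ell$ tilings and apply concavity. With $T'=T+\ell-1$ and $\bar S=\sum_kS_k/T'$, we obtain

$$\mathcal L\le\frac{T'}\ell f(\bar S,\dots,\bar S)=T'\sum_jJ_\ell(a_j),$$

where $a_j\in[0,N\lambda]$ are the eigenvalues of $\bar S$. The nonzero ones are those of $(n/T')K_\pi$, where $\pi$ is the empirical distribution of the targets. So $\sum_ja_j^p\le(n/T')^p\Gamma$.

Fix $\varepsilon$ and $\tau>0$. The functions $J_\ell$ are $1$-Lipschitz, so they converge uniformly on $[0,N\lambda]$. Near zero, $J_\ell(a)\le a\le c_p\varepsilon^{1-p}a^p$ for all $\ell$. By (A.5), some $\ell$ therefore satisfies $J_\ell(a)\le(1+\tau)c_p\varepsilon^{1-p}a^p$ on the whole interval. With (A.4), this gives

$$\mathcal L\le(1+\tau)\,\theta\,(r^*T')^{1-p}n^p .$$

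Insert this bound in (A.7), and let $T\to\infty$ and then $\tau\to0$. We find

$$\limsup_T\frac{n_T}T\le r^+:=(1+N\theta)^{1/(1-p)}r^*,\qquad\limsup_T\frac1T\sum_{k\le T}\sum_{i\in E_k}M_{i,k}\le(1+N\lambda)\theta r^+.\tag{A.8}$$

Since $M_k\le\theta+\sum_{i\in E_k}M_{i,k}$, part (i) follows.

**Part (ii).** Suppose instead that, along a sequence of parameters, $D'$ has at most $rT$ points up to step $T$. Here $r=\rho r^*$, with $\rho\in(0,1)$ fixed.

Expand $K(x,x')=\sum_j\phi_j(x)\phi_j(x')$ and keep the first $d$ terms, collected in a vector $\phi(x)$. This lowers the prior covariance and hence all posterior variances. We may thus take $\mu_k(x)=\phi(x)^\top\xi_k$ for $k\in\mathbb Z$, where the components of $\xi$ are independent copies of $\zeta$. Define

$$Q=\frac1{rT}\sum_{k\le T}\sum_{x\in D_k'}\phi(x)\phi(x)^\top,\qquad\text{so that }\operatorname{tr}Q\le\lambda .$$

We average the schedule over time, in the spirit of Le Ny et al. (2011). Say that a measurement has weight $w$ if its noise variance is $1/w$. The posterior variance $\varphi^\top(I+\sum_jw_j\varphi_j\varphi_j^\top)^{-1}\varphi$ is convex and nonincreasing in the weights.

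By stationarity, $V_k^{D'}(x)$ is the variance of $\mu_0(x)$ given the first $k-1$ steps of $D'$, shifted by $-k$. Average these shifted weights over $k\le T$. At each negative time, a location receives at most $1/T$ times its total multiplicity in $D'_1,\dots,D'_T$. The information matrix on each past $\xi_l$ is therefore at most $rQ$. In an eigenbasis of $Q$ the components decouple, which gives

$$\frac1T\sum_{k\le T}V_k^{D'}(x)\ge\phi(x)^\top g(rQ_\tau)\,\phi(x),\qquad Q_\tau=Q+\tau I,$$

for any fixed $\tau>0$.

Since $r\to0$ and $r/\varepsilon\to\infty$, estimate (A.6) applies uniformly to the eigenvalues of $rQ_\tau$. Together with (A.4), it shows that

$$W:=\max_x\phi(x)^\top Q_\tau^{p-1}\phi(x)\le(1+o(1))\,\rho^{1-p}\,\Gamma .$$

The last step is the equivalence argument of optimal design (Kiefer, 1974). The weights defining $Q$ sum to at most one, so

$$\operatorname{tr}Q_\tau^p=\operatorname{tr}(Q_\tau^{p-1}Q)+\tau\operatorname{tr}Q_\tau^{p-1}\le W+d\tau^p.$$

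For any finitely supported probability $\pi$, put $Z_\pi=\int\phi\phi^\top d\pi$. Concavity of $Z\mapsto\operatorname{tr}Z^p$ gives

$$\operatorname{tr}Z_\pi^p\le(1-p)\operatorname{tr}Q_\tau^p+p\operatorname{tr}(Q_\tau^{p-1}Z_\pi)\le W+d\tau^p .$$

Pass to the limit along the sequence, then let $\tau\to0$, and then $d\to\infty$. We obtain $\operatorname{tr}K_\pi^p\le\rho^{1-p}\Gamma$ for every $\pi$. This contradicts $0<\Gamma<\infty$. ∎

### A.5. Proof of Proposition 7

Section A.2 applies to one robot with any sequence of nonempty compact regions, which proves (i).

Section A.4 applies with $N=1$ and $P_i$ in place of $\mathcal X$. Adding the resulting rates gives $\chi r^*$. Since $\Gamma(P_i)\le\Gamma(\mathcal X)$, we have $\chi\le N$.

Finally, pool the measurements of the $N$ threshold rules that discard centroid measurements. By (A.8), the pooled schedule has average worst-case variance at most $(1+o(1))\theta$ on $\mathcal X$. Proposition 6(ii) then gives $\chi\ge1$. ∎

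### A.6. Proof of Proposition 8

Let $u_1,u_2:\mathcal X\to[0,1]$ be continuous bumps with disjoint supports and maximum $1$. The rules are deterministic, so the following recursions define fixed Gaussian fields.

**Part (i).** Let $\xi,z_1,z_2,\dots$ be independent standard Gaussians. Let $\alpha_k$ be the rule's posterior precision for $\xi$ before step $k$, with $\alpha_1=1$. Put

$$f_k=\sqrt{\delta\alpha_k}\,\xi,\qquad\tilde f_k=\sqrt{\delta\alpha_k/2}\,\xi+\sqrt{\delta/2}\,z_k .$$

For the rule, both variables have posterior variance $\delta$. The two candidate fields $u_1f_k+u_2\tilde f_k$ and $u_2f_k+u_1\tilde f_k$ thus have the same spatial posterior covariance, and the rule picks the same target for both. Let $\mu_k$ be a candidate in which the bump multiplying $f_k$ vanishes at that target. Then $M_k=\delta$ and

$$\alpha_{k+1}\le\alpha_k+\frac{\delta\alpha_k/2}{1+\delta/2}=\frac{2+2\delta}{2+\delta}\,\alpha_k .$$

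The other schedule measures $f_k$ at the top of its bump, so its precision satisfies $\alpha'_{k+1}=\alpha'_k+\delta\alpha_k$. The ratio $\rho_k=\alpha'_k/\alpha_k$ obeys

$$\rho_1=1,\qquad\rho_{k+1}\ge\frac{2+\delta}{2+2\delta}(\rho_k+\delta).$$

Hence $\rho_k\ge1$ and $\liminf\rho_k\ge2+\delta$. Since $M'_k=\frac\delta2(1+1/\rho_k)\le\delta$, the claim follows.

**Part (ii).** We use a knock-out tournament, as in lower bounds for online load balancing (Azar et al., 1995). The players are $2^L$ independent standard Gaussians. One match is played per step, round by round. In a match of round $j\in\{0,\dots,L-1\}$ between $\xi$ and $\xi'$, set

$$\mu_k=\sqrt{\delta(1+\delta)^j}\,(u_1\xi+u_2\xi').$$

The rule's measurement involves at most one of the two players. A player it does not involve advances, and the other schedule measures that player at the top of its bump.

By induction, a player entering round $j$ has precision $1$ for the rule and $(1+\delta)^j$ for the other schedule. In each of the $2^{L-1-j}$ matches of that round, therefore, $M_k=\delta(1+\delta)^j$ and $M'_k=\delta$. Summing over the rounds gives the first claim, and the final match gives the second. ∎
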